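# A Short Variational Proof of the Consistency of Kernel Canonical Correlation Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fukumizu, Bach and Gretton (2007) derived the consistency of kernel canonical correlation analysis (CCA) from the norm convergence of a normalized cross-covariance operator. This paper gives a shorter proof, which uses no perturbation theory for inverse operators or eigenvectors. The estimators form a maximizing sequence for the population problem, and one application of weak compactness shows that both their error and their penalty vanish. The original proof uses, without stating it, a finite second moment of $k(X,X)$. Under that condition our argument allows any regularization coefficient that decays more slowly than $n^{-1/2}$. For the original order $n^{-1/3}$ it needs only a moment of order $3/2$, and a counterexample shows that no smaller order suffices.

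**Keywords:** canonical correlation analysis, kernel, consistency, maximizing sequence, moment condition

## 1. Introduction

Kernel CCA (Akaho, 2001; Melzer et al., 2001; Bach and Jordan, 2002) describes the dependence between random variables $X$ and $Y$ by a most correlated pair $f(X)$, $g(Y)$, with $f$ and $g$ taken from reproducing kernel Hilbert spaces (RKHS). On a sample of size $n$, a penalty with coefficient $\varepsilon_n$ is added to the variances to prevent overfitting.

Fukumizu, Bach and Gretton (2007), cited below as FBG, gave two consistency theorems for coefficients with $\varepsilon_n\to0$ and $n^{1/3}\varepsilon_n\to\infty$. The first concerns the leading singular functions of the normalized cross-covariance operator (NOCCO), which converge in the RKHS norm. The second concerns the canonical functions, which converge in $L_2$.

The aim of this paper is to obtain both theorems from one short argument. One hypothesis needs attention. FBG state that $k(X,X)$ has a finite mean for each kernel, but their proof uses a finite second moment. We show that the theorems are false with a finite mean alone. We prove them, with the same conclusions and the same range of $\varepsilon_n$, under the smallest moment order for which they are true.

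The closest earlier argument is that of Leurgans et al. (1993) for CCA of curves, which Boente and Kudraszow (2022) extend to robust estimators. We take from it the idea of comparing the empirical and population criteria directly. Those studies obtain convergence in the weaker sense of correlation. We also use the idea that the penalty vanishes along a sequence of maximizers, which appears in the analysis of smoothed principal components by Silverman (1996). Other studies of kernel CCA address convergence rates under additional assumptions (Cai and Sun, 2011; Fan and Lian, 2016) and generalization error (Ullah and Arora, 2023). We do not pursue rates here.

Section 2 fixes the notation, and Section 3 states the theorems and compares the proofs. Section 4 presents the counterexample. The consistency proof is in Section 5, which does not depend on Section 4. A standard inequality for square roots is proved in the Appendix.

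## 2. Kernel Canonical Correlation Analysis

Let $\mathcal H_{\mathcal X}$ and $\mathcal H_{\mathcal Y}$ be real separable RKHS with measurable kernels $k_{\mathcal X}$ and $k_{\mathcal Y}$. As in FBG, we assume throughout that

$$E[k_{\mathcal X}(X,X)]<\infty,\qquad E[k_{\mathcal Y}(Y,Y)]<\infty. \tag{1}$$

A norm without a subscript is an RKHS norm or an operator norm, and $\mathcal R(A)$ is the range of an operator $A$.

### 2.1 The Population Problem

The cross-covariance operator is determined by $\langle g,\Sigma_{YX}f\rangle=\mathrm{Cov}[f(X),g(Y)]$, and $\Sigma_{XX}$, $\Sigma_{YY}$, $\Sigma_{XY}$ are defined likewise. In particular, $\|\Sigma_{XX}^{1/2}f\|^2=\mathrm{Var}[f(X)]$.

By the Cauchy–Schwarz inequality, the covariance is a bilinear form of norm at most one in the vectors $\Sigma_{XX}^{1/2}f$ and $\Sigma_{YY}^{1/2}g$. Extend this form by continuity to the closures of the two ranges, and by zero on their orthogonal complements. It is then represented by an operator $V=V_{YX}$ with

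$$\Sigma_{YX}=\Sigma_{YY}^{1/2}V\Sigma_{XX}^{1/2}.$$

This is the normalized cross-covariance operator (Baker, 1973). If $V\ne0$, the construction gives

$$\rho:=\|V\|=\sup_{f,g}\ \mathrm{Corr}[f(X),g(Y)], \tag{2}$$

where $f$ and $g$ range over the functions of positive variance. We call unit vectors $(\phi,\psi)$ a *leading pair* of $V$ if $\langle\psi,V\phi\rangle=\|V\|$. When $V$ is compact and $\rho>0$ is a simple singular value, there is exactly one leading pair up to a common sign.

### 2.2 The Estimators

Let $\widehat\Sigma_{YX}$, $\widehat\Sigma_{XX}$, and so on, be the corresponding operators for the empirical distribution of an i.i.d. sample $(X_i,Y_i)_{i=1}^n$. For $\varepsilon_n>0$, the NOCCO estimator $(\widehat\phi_n,\widehat\psi_n)$ is a measurably chosen leading pair of the finite rank operator

$$\widehat V_n=(\widehat\Sigma_{YY}+\varepsilon_nI)^{-1/2}\,\widehat\Sigma_{YX}\,(\widehat\Sigma_{XX}+\varepsilon_nI)^{-1/2}.$$

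The kernel CCA estimator $(\widehat f_n,\widehat g_n)$ is defined by

$$\widehat\phi_n=(\widehat\Sigma_{XX}+\varepsilon_nI)^{1/2}\widehat f_n,\qquad \widehat\psi_n=(\widehat\Sigma_{YY}+\varepsilon_nI)^{1/2}\widehat g_n. \tag{3}$$

This change of variables gives

$$\widehat\rho_n:=\|\widehat V_n\|=\max_{f,g\ne0}\frac{\langle g,\widehat\Sigma_{YX}f\rangle}{\langle f,(\widehat\Sigma_{XX}+\varepsilon_nI)f\rangle^{1/2}\,\langle g,(\widehat\Sigma_{YY}+\varepsilon_nI)g\rangle^{1/2}} \tag{4}$$

and

$$\langle\widehat f_n,(\widehat\Sigma_{XX}+\varepsilon_nI)\widehat f_n\rangle=\langle\widehat g_n,(\widehat\Sigma_{YY}+\varepsilon_nI)\widehat g_n\rangle=1,\qquad \langle\widehat g_n,\widehat\Sigma_{YX}\widehat f_n\rangle=\widehat\rho_n. \tag{5}$$

The common sign of the estimators is arbitrary. When comparing them with $(\phi,\psi)$, we choose it so that $\langle\widehat\phi_n,\phi\rangle\ge0$.

## 3. Main Theorems

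We measure the sampling error by

$$\delta_n=\max\big\{\|\widehat\Sigma_{XX}-\Sigma_{XX}\|,\ \|\widehat\Sigma_{YY}-\Sigma_{YY}\|,\ \|\widehat\Sigma_{YX}-\Sigma_{YX}\|\big\}$$

and require that the regularization dominate it:

$$\varepsilon_n\to0,\qquad \delta_n/\varepsilon_n\to0\ \text{ in probability}. \tag{6}$$

By Lemma 4 below, Eq. (6) holds whenever, for some $p\in(1,2]$,

$$E[k_{\mathcal X}(X,X)^p]+E[k_{\mathcal Y}(Y,Y)^p]<\infty,\qquad \varepsilon_n\to0,\qquad n^{1-1/p}\varepsilon_n\to\infty. \tag{7}$$

The first theorem gives the consistency of NOCCO.

**Theorem 1** *Assume Eq. (7), or more generally Eq. (6). Suppose that $V\neq0$ is compact and that its largest singular value is simple, with leading pair $(\phi,\psi)$. Then, in probability,*

$$\|\widehat\phi_n-\phi\|\to0,\qquad\|\widehat\psi_n-\psi\|\to0.$$

*In particular, $|\langle\widehat\phi_n,\phi\rangle|\to1$ and $|\langle\widehat\psi_n,\psi\rangle|\to1$ in probability.*

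The second gives the consistency of kernel CCA.

**Theorem 2** *In the setting of Theorem 1, suppose that $\phi=\Sigma_{XX}^{1/2}f$ and $\psi=\Sigma_{YY}^{1/2}g$ for some $f\in\mathcal H_{\mathcal X}$ and $g\in\mathcal H_{\mathcal Y}$. Then, in probability,*

$$\big\|(\widehat f_n-E_X[\widehat f_n(X)])-(f-E_X[f(X)])\big\|_{L_2(P_X)}\to0,$$

$$\big\|(\widehat g_n-E_Y[\widehat g_n(Y)])-(g-E_Y[g(Y)])\big\|_{L_2(P_Y)}\to0.$$

For $p=3/2$, the condition on $\varepsilon_n$ in Eq. (7) is exactly that of FBG. Their assumptions $\phi\in\mathcal R(\Sigma_{XX})$ and $\psi\in\mathcal R(\Sigma_{YY})$ are stronger than the assumption of Theorem 2, which asks only that the canonical functions exist. Simplicity is a standing convention in their Section 2.3. Excluding $V=0$ loses nothing of substance: simplicity then forces both spaces to be one-dimensional, and the conclusions hold, up to separate signs, by the convergence of a sample variance.

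The unstated moment condition enters FBG in their Lemma 5. Their Eq. (12) requires the tensor product of the two centered feature vectors to have a finite second moment. Their Lemma 6 applies this to $\Sigma_{XX}$ and $\Sigma_{YY}$, where it is equivalent to the moment condition in Eq. (7) with $p=2$. Theorems 1 and 2 therefore cover every case that the original proof covers, including all bounded kernels. In those cases they require only $\varepsilon_n\to0$ and $n^{1/2}\varepsilon_n\to\infty$. The next result shows that Eq. (1) alone is not enough.

**Theorem 3** *There are kernels and a distribution with the following properties. The moments in Eq. (7) are finite for all $1\le p<3/2$. The operator $V\ne0$ is compact with a simple largest singular value, and $\phi\in\mathcal R(\Sigma_{XX})$, $\psi\in\mathcal R(\Sigma_{YY})$. Nevertheless, for $\varepsilon_n=n^{-1/3}\log n$, the conclusions of Theorems 1 and 2 both fail, for every choice of signs.*

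The proof in FBG has four stages after the bound on $\delta_n$:

1. It compares empirical and population inverse square roots, using a power series estimate for the operator power $3/2$ (their Lemmas 6 and 8).
2. It shows that the regularized population operator tends to $V$ in norm (Lemmas 7 and 9).
3. It passes from operators to eigenvectors (Lemma 10).
4. It returns from $\widehat\phi_n$ to $\widehat f_n$ by a further decomposition involving inverse square roots.

None of these stages occurs below. We start from $\widehat f_n$, for which Eqs. (4) and (5) are scalar relations containing no inverse. We then reach $\widehat\phi_n$ through Eq. (3), which involves only a positive power.

FBG also explain why the result of Leurgans et al. (1993) falls short of $L_2$ convergence: it does not show that $\mathrm{Var}[\widehat f_n(X)]\to1$. They use the order $n^{-1/3}$ to settle this point. In our proof it is automatic, because a nonzero bilinear form on a product of unit balls can attain its maximum only at unit vectors.

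## 4. A Counterexample

This section proves Theorem 3. We add to a pair of correlated signs some rare labels on which the kernel is large. A single observation can then produce an empirical correlation close to one.

**The distribution and the kernel.** Let $L_1,L_2,\dots$ be disjoint sets of nonzero labels with $|L_m|=m$. For $a\in L_m$ put

$$q_a=8^{-m},\qquad c_a=\frac1{5m},\qquad w_a=m^24^m,$$

so that $\sum_aq_a=8/49<1/5$. Let $(\xi,\eta)$ equal $(a,a)$ with probability $c_aq_a$, each of $(a,0)$ and $(0,a)$ with probability $(1-c_a)q_a$, and $(0,0)$ with the remaining probability. Independently of $(\xi,\eta)$, let $S,T\in\{-1,1\}$ have mean zero and $E[ST]=3/4$. Set $X=(S,\xi)$ and $Y=(T,\eta)$.

For both variables we use the kernel $k((s,a),(s',a'))=ss'+w_a1\{a=a'\}$, with $w_0=0$. Its RKHS consists of the functions $\alpha s+h(a)$ with $h(0)=0$ and finite squared norm $\alpha^2+\sum_{a\ne0}h(a)^2/w_a$. The moments of order $p<3/2$ are finite, because $\sum_m m^{1+2p}(4^p/8)^m<\infty$.

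**The population solution.** Let $e(s,a)=s$. By independence, all the covariance operators are block diagonal with respect to $\mathbb Re\oplus e^\perp$, and

$$\Sigma_{XX}e=\Sigma_{YY}e=e,\qquad\Sigma_{YX}e=\Sigma_{XY}e=\tfrac34e.$$

For $h,l\in e^\perp$ write $|h|^2=\sum_aq_ah(a)^2$. Then $(E[h(\xi)])^2\le|h|^2/5$, so $\frac45|h|^2\le\mathrm{Var}[h(\xi)]\le|h|^2$, and the same holds for $\eta$. Moreover,

$$\mathrm{Cov}[h(\xi),l(\eta)]=\sum_ac_aq_ah(a)l(a)-E[h(\xi)]E[l(\eta)].$$

With respect to $|\cdot|$, this is a diagonal form with entries $c_a\to0$, minus a form of rank one. It is thus compact, with norm at most $2/5$. Changing to the equivalent standard deviation norm shows that $V$ is compact on $e^\perp$, with norm at most $1/2$ there. Hence $\rho=3/4$ is simple, $\phi=\psi=f=g=e$, and the range conditions hold.

**The empirical solution.** Take $n=8^m$. Let $\Omega_m$ be the event that exactly one observation has $\xi_i=\eta_i\in L_m$ and that its label appears in no other observation. Summing over the index and the label gives

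$$P(\Omega_m)=\frac15\Big(1-\frac{11/5-2/(5m)}{n}\Big)^{n-1}\to\frac15\exp(-11/5)>0.$$

On $\Omega_m$, insert the indicator of that label for both functions in Eq. (4). This yields

$$\widehat\rho_n\ge\frac{1-1/n}{1-1/n+(\log8)/m}\to1. \tag{8}$$

Each of the four vectors $\widehat\Sigma e$ is a sample covariance between a sign and a feature vector whose norm is square integrable. Its error is therefore $\|(\widehat\Sigma-\Sigma)e\|=O_p(n^{-1/2})$. Also, $\|\widehat f_n\|,\|\widehat g_n\|\le\varepsilon_n^{-1/2}=o(n^{1/2})$ by Eq. (5). The singular value equations for $\widehat V_n$ read

$$\widehat\Sigma_{YX}\widehat f_n=\widehat\rho_n(\widehat\Sigma_{YY}+\varepsilon_nI)\widehat g_n,\qquad\widehat\Sigma_{XY}\widehat g_n=\widehat\rho_n(\widehat\Sigma_{XX}+\varepsilon_nI)\widehat f_n,$$

where $\widehat\rho_n\le1$. Put $\alpha_n=\langle\widehat f_n,e\rangle$ and $\beta_n=\langle\widehat g_n,e\rangle$. Taking inner products with $e$ gives

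$$\tfrac34\alpha_n=\widehat\rho_n\beta_n+o_p(1),\qquad\tfrac34\beta_n=\widehat\rho_n\alpha_n+o_p(1).$$

With Eq. (8), these imply $\alpha_n1_{\Omega_m}\to0$ in probability. Since $\mathrm{Var}_X[\widehat f_n(X)\pm e(X)]\ge(\alpha_n\pm1)^2$, the conclusion of Theorem 2 fails.

Finally, let $B=(\widehat\Sigma_{XX}+\varepsilon_nI)^{1/2}$. Then

$$\|Be-e\|=\|(B+I)^{-1}(B^2-I)e\|\le\varepsilon_n+O_p(n^{-1/2}).$$

It follows that $\langle\widehat\phi_n,e\rangle=\langle\widehat f_n,Be\rangle=\alpha_n+o_p(1)$, so the conclusion of Theorem 1 fails too. ∎

## 5. Proof of the Main Theorems

### 5.1 Sampling Error of Covariance Operators

The only probabilistic estimate we need is the following. For $p=2$ it is the variance computation of FBG. The classical truncation of Marcinkiewicz and Zygmund extends it to smaller $p$.

**Lemma 4** *If the moments in Eq. (7) are finite for some $p\in(1,2]$, then $E[\delta_n]=O(n^{1/p-1})$. Consequently, Eq. (7) implies Eq. (6).*

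**Proof** Let $F$ and $G$ be the centered versions of $k_{\mathcal X}(\cdot,X)$ and $k_{\mathcal Y}(\cdot,Y)$, and let $Z=G\otimes F$. With bars denoting sample means,

$$\widehat\Sigma_{YX}-\Sigma_{YX}=(\bar Z-E[Z])-\bar G\otimes\bar F.$$

The expected norm of the last term is at most $(E\|\bar G\|^2E\|\bar F\|^2)^{1/2}=O(1/n)$. Regard $Z$ as an element of the Hilbert space of Hilbert–Schmidt operators. Since $\|Z\|_{HS}=\|F\|\|G\|$, the Cauchy–Schwarz inequality gives $M:=E\|Z\|_{HS}^p<\infty$. Split $Z$ according to whether $\|Z\|_{HS}\le t$. Using the variance for the bounded part and the triangle inequality for the rest, we obtain

$$E\|\bar Z-E[Z]\|_{HS}\le(Mt^{2-p}/n)^{1/2}+2Mt^{1-p}.$$

For $t=n^{1/p}$ this is $O(n^{1/p-1})$, and the operator norm is at most the Hilbert–Schmidt norm. The same argument applies to $\Sigma_{XX}$ and $\Sigma_{YY}$. Markov's inequality gives the last assertion. ∎

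### 5.2 Proof of Theorems 1 and 2

Put $u_n=\Sigma_{XX}^{1/2}\widehat f_n$ and $v_n=\Sigma_{YY}^{1/2}\widehat g_n$. The two $L_2$ distances in Theorem 2 are $\|u_n-\phi\|$ and $\|v_n-\psi\|$. Both theorems therefore follow from

$$u_n\to\phi,\qquad\widehat\phi_n\to\phi,\qquad v_n\to\psi,\qquad\widehat\psi_n\to\psi. \tag{9}$$

A sequence converges in probability if and only if every subsequence has a further subsequence converging almost surely to the same limit. It is thus enough to prove Eq. (9) deterministically, along any sequence of samples for which $\varepsilon_n\to0$ and $\delta_n/\varepsilon_n\to0$.

**Step 1: the estimators form a maximizing sequence.** For any fixed pair of functions of positive variance, the quotient in Eq. (4) tends to their correlation. Hence $\liminf\widehat\rho_n\ge\rho$ by Eq. (2).

By Eq. (5), $\|\widehat f_n\|^2\le1/\varepsilon_n$ and $\|\widehat g_n\|^2\le1/\varepsilon_n$. Replacing $\widehat\Sigma$ by $\Sigma$ therefore changes each of the three inner products in Eq. (5) by at most $\delta_n/\varepsilon_n$. Thus

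$$\|u_n\|^2+\varepsilon_n\|\widehat f_n\|^2\to1,\qquad\|v_n\|^2+\varepsilon_n\|\widehat g_n\|^2\to1,\qquad\liminf\,\langle v_n,Vu_n\rangle\ge\rho. \tag{10}$$

**Step 2: the error and the penalty vanish together.** Given any subsequence, pass to a further one along which $u_n$ and $v_n$ converge weakly, to $u$ and $v$ say. By Eq. (10) this is possible, and $\|u\|,\|v\|\le1$. Because $V$ is compact, $Vu_n\to Vu$ in norm, so

$$\rho\le\lim\,\langle v_n,Vu_n\rangle=\langle v,Vu\rangle\le\rho\|u\|\|v\|.$$

As $\rho>0$, the vectors $u$ and $v$ have norm one and form a leading pair. Hence $(u,v)=\pm(\phi,\psi)$, and

$$\|u_n-u\|^2+\varepsilon_n\|\widehat f_n\|^2=\big(\|u_n\|^2+\varepsilon_n\|\widehat f_n\|^2\big)-2\langle u_n,u\rangle+1\to0. \tag{11}$$

**Step 3: the penalty controls NOCCO.** Positive operators satisfy $\|A^{1/2}-B^{1/2}\|^2\le\|A-B\|$ (Lemma 5). By Eqs. (3) and (11),

$$\|\widehat\phi_n-u_n\|^2=\big\|\{(\widehat\Sigma_{XX}+\varepsilon_nI)^{1/2}-\Sigma_{XX}^{1/2}\}\widehat f_n\big\|^2\le(\varepsilon_n+\delta_n)\|\widehat f_n\|^2\to0.$$

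So $u_n$ and $\widehat\phi_n$ both tend to $u$ in norm. By symmetry, $v_n$ and $\widehat\psi_n$ both tend to $v$. The convention $\langle\widehat\phi_n,\phi\rangle\ge0$ forces $(u,v)=(\phi,\psi)$. Since the initial subsequence was arbitrary, Eq. (9) follows. ∎

## 6. Concluding Remarks

We have derived the consistency of kernel CCA and NOCCO from the optimization problem that defines the estimators. Once the regularization dominates the sampling error, they form a maximizing sequence for a compact bilinear form, and the direct method of the calculus of variations applies.

Simplicity of $\rho$ is used only to identify the limit. Without it, the same proof shows that the distances of $(u_n,v_n)$ and $(\widehat\phi_n,\widehat\psi_n)$ from the set of leading pairs tend to zero in probability. The proof bypasses, and does not establish, the intermediate result $\|\widehat V_n-V\|\to0$ of FBG.

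Theorem 3 shows that $3/2$ is the smallest moment order that guarantees consistency for all $\varepsilon_n\to0$ with $n^{1/3}\varepsilon_n\to\infty$. We make no optimality claim for the order $n^{-1/2}$ in the case of bounded kernels.

## Appendix A. A Lemma Used in the Proof

The following inequality is well known; see Bhatia (1997, Section X.1) for the matrix case and generalizations.

**Lemma 5** *Bounded positive self-adjoint operators $A$ and $B$ on a Hilbert space satisfy $\|A^{1/2}-B^{1/2}\|^2\le\|A-B\|$.*

**Proof** Let $D=A^{1/2}-B^{1/2}$ and $d=\|D\|$. After exchanging $A$ and $B$ if necessary, there are unit vectors $x_j$ with $\langle x_j,Dx_j\rangle\to d$. They satisfy $\|Dx_j-dx_j\|^2\le2d^2-2d\langle x_j,Dx_j\rangle\to0$. Since $A-B=D^2+DB^{1/2}+B^{1/2}D$,

$$\|A-B\|\ge\langle x_j,(A-B)x_j\rangle=d^2+2d\langle x_j,B^{1/2}x_j\rangle+o(1)\ge d^2+o(1).\qquad∎$$
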